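# Parity, self-similarity and optimal rates for kink estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let the $\gamma$-th derivative of a regression function jump at an unknown point. We suppose that the rest of the function is Hölder smooth of order $s\ge\gamma+1$, and that one of its two parity components about this point has smoothness $S\ge s$. For an equidistant design and Gaussian errors we find the minimax rates for the location and the size of the kink. They change at the threshold $S^*$ given by $2S^*+1=(4s^2-1)/(2\gamma-1)$. Over the Hölder class, the rate for the size stops improving at $S=S^*$. The self-similarity condition of Bengs and Holzmann (2019), with a sufficiently small lower constant, leaves both rates unchanged if $S\le S^*$. The case $S=s$ answers a question left open by these authors. If $S>S^*$ and $s>\gamma+1$, the same condition makes both rates polynomially faster. When $S$ and bounds for the class and the noise are known, the faster rates are attained adaptively in $s$ by a confidence set whose coverage does not require self-similarity. We give matching lower bounds for honest confidence sets. For $\gamma\ge3$, $s<2\gamma-3/2$ and large $S$, two intervals can be polynomially shorter in total, in the worst case, than any single honest interval.

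**Keywords and phrases:** Change-point estimation, honest confidence sets, minimax lower bounds, self-similarity, symmetry.

## 1. Introduction

We observe

$$Y_i=f(x_i)+\varepsilon_i,\qquad x_i=i/n,\quad i=1,\dots,n,\tag{1.1}$$

where $f$ has a kink of known order $\gamma\ge1$ at an unknown point $\theta_f$. By this we mean that, in the sense of distributions on $(0,1)$,

$$f^{(\gamma+1)}=A_f\,\delta_{\theta_f}+g_f\tag{1.2}$$

with a bounded function $g_f$. The parameters of interest are the location $\theta_f$ and the size $A_f=[f^{(\gamma)}]$ of the kink. We ask when a self-similarity condition on $g_f$ changes the accuracy with which they can be estimated.

Optimal rates for kinks and related indirect change-point problems were obtained by Goldenshluger et al. (2006, 2008), and Cheng and Raimondo (2008) developed suitable kernels. If $g_f$ is Hölder smooth of order $s-\gamma-1$, Bengs and Holzmann (2019) obtain the rates $n^{-(s-\gamma+1)/(2s+1)}$ for the location and $n^{-(s-\gamma)/(2s+1)}$ for the size. They also construct confidence sets which adapt to $s$.

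Honest confidence intervals for linear functionals cannot adapt over Hölder classes (Low, 1997; Cai and Low, 2004). Bengs and Holzmann therefore impose a lower bound on the bias at all small scales, in the tradition of Picard and Tribouley (2000) and Giné and Nickl (2010). A standard justification for such self-similarity conditions is that they do not make estimation easier. For sup-norm loss this is Theorem 3.4 of Bull (2012); see Armstrong (2021) for the role of the constants. For kinks, Bengs and Holzmann verify it for special values of $s$ under an additional moment condition on the kernel (their Theorem A.10), and leave the general case open.

Our starting point is a feature of their construction. The bias of their location estimator is governed by the odd part of $g_f$ about $\theta_f$. At known location, the bias of their size estimator is governed by the even part. Their self-similarity condition involves the odd part alone. We therefore give the even part a smoothness parameter $S\ge s$ of its own, so that $S=s$ is the original model. The following table shows the exponents $\rho$ of the minimax rates $n^{-\rho}$, where

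$$2S^*+1=\frac{4s^2-1}{2\gamma-1}.\tag{1.3}$$

| | $S\le S^*$, either class | $S>S^*$, Hölder class | $S>S^*$, self-similar class, $s>\gamma+1$ |
|---|---|---|---|
| location | $\frac{s-\gamma+1}{2s+1}$ | $\frac{s-\gamma+1}{2s+1}$ | $\frac{S-s+1}{2S+1}$ |
| size | $\frac{S-\gamma}{2S+1}$ | $\frac{2(s^2-\gamma^2)}{4s^2-1}$ | $\frac{S-\gamma}{2S+1}$ |

The lower bounds assume Gaussian errors and, for the self-similar class, a sufficiently small lower constant. The first column answers the open question for every $s\ge\gamma+1$. The other two show that the answer is reversed beyond $S^*$. We know of no earlier instance in which a self-similarity condition of this type changes a minimax exponent.

The threshold also governs adaptation. For known $S$ we construct one confidence set which is honest over a whole Hölder class and becomes shorter at rough self-similar functions. For the location, it attains the minimax rate of a self-similar subclass of larger order $s$ whenever $S\ge S^*(s)$, and no honest set does so when $S<S^*(s)$.

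The mechanism is as follows. If the centre of reflection is misplaced by $u$, about $u$ times the derivative of the odd part appears in the even part. When the odd part is only known to be smooth, this term can imitate a change in the size of the kink. When the odd part is known to be rough, the term is detectable and reveals $u$. That a shift converts one parity into the other is the basis of estimating a centre of symmetry (Stone, 1975; Dalalyan et al., 2006). In those papers the symmetry is exact and the rate is parametric. Here it holds only up to an unknown smooth function.

Section 2 defines the classes and estimators and states the rates. Confidence sets are treated in Section 3, and Section 4 discusses the scope of the results. The proofs are in Section 5, with two lemmas on self-similar functions in Appendix A.

## 2. Optimal kink estimation with two smoothness parameters

### 2.1. The function classes

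Fix $0<d<1/2$, a compact interval $\Theta\subset[d,1-d]$ with non-empty interior, and constants $a,L>0$ and $M>2a+L$. For $\tau>0$ let $\lfloor\tau\rfloor$ be the largest integer strictly below $\tau$, and put

$$\|v\|_{\tau,I}=\max\Big\{\max_{j\le\lfloor\tau\rfloor}\sup_I|v^{(j)}|,\ \sup_{x\ne y\in I}\frac{|v^{(\lfloor\tau\rfloor)}(x)-v^{(\lfloor\tau\rfloor)}(y)|}{|x-y|^{\tau-\lfloor\tau\rfloor}}\Big\}.$$

Let $\|v\|_{0,I}$ be the essential supremum of $|v|$ on $I$. On intervals of length at most one these norms increase with $\tau$. For $|y|\le d$ write

$$g_f^{\rm ev}(y)=\tfrac12\{g_f(\theta_f+y)+g_f(\theta_f-y)\},\qquad g_f^{\rm od}(y)=\tfrac12\{g_f(\theta_f+y)-g_f(\theta_f-y)\}.$$

**Definition 2.1** (Hölder class). *For $\gamma+1\le s\le S$, the class $\mathcal F_{s,S}$ consists of the continuous $f:[0,1]\to[-M,M]$ which satisfy (1.2) with $\theta_f\in\Theta$, $|A_f|\ge a$ and*

$$\|g_f\|_{s-\gamma-1,[0,1]}\le L,\qquad \|g_f^{\rm ev}\|_{S-\gamma-1,[-d,d]}\le L .$$

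For $S=s$ the second bound follows from the first. Thus $\mathcal F_{s,s}$ is the class $\mathcal F_s$ of Bengs and Holzmann, with additional bounds on $f$ and on the lower derivatives of $g_f$. In particular, our lower bounds apply to their classes.

**Assumption 1** (Errors). The $\varepsilon_i$ are independent and centred, with variances at most $\sigma^2$. In all lower bounds they are $N(0,\sigma^2)$.

**Assumption 2** (Kernel). The function $K'$ is continuous, odd, supported in $[-1,1]$ and not identically zero. It satisfies $\int x^mK'(x)\,dx=0$ for $0\le m\le\lfloor s\rfloor-\gamma$.

The kernels in Definition 3.2 of Bengs and Holzmann have these properties. For $h\le d$, integration by parts turns their probe functional at the kink into

$$\psi_{h,f}(\theta_f)=(-1)^{\gamma+1}h\int g_f^{\rm od}(hx)K'(x)\,dx .$$

**Definition 2.2** (Self-similar class). *Let $0<b_1<b_2$ and $2^{-k_0}\le d$. The class $\widetilde{\mathcal F}_{s,S}$ consists of those $f\in\mathcal F_{s,S}$ for which*

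$$b_1h^{s-\gamma}\le|\psi_{h,f}(\theta_f)|\le b_2h^{s-\gamma}\qquad\text{for all }h=2^{-k},\ k\ge k_0.\tag{2.1}$$

*We call the class degenerate if $s=\gamma+1$ and $\int_0^1K'\ne0$.*

This is their condition (3.10). The class is empty if $b_1/L$ is large, so lower bounds over it need a restriction on this ratio.

For an example, add $c(x-\theta)_+^{\gamma+3}$ to a pure kink at $\theta$. Then $g_f(\theta+y)$ is a multiple of $y^2+y|y|$. The even part is a polynomial, while the odd part corresponds to $s=\gamma+3$. If $\int_0^1x^2K'\neq0$, then (2.1) holds with suitable constants.

### 2.2. The estimators

For $w\in C_c^\infty((-1,1))$ put $|w|_m=\max_{j\le m}\|w^{(j)}\|_\infty$, and define the empirical probe functional

$$\hat T_h^w(t)=\frac{(-1)^{\gamma+1}}{nh^{\gamma+1}}\sum_{i=1}^nY_i\,w^{(\gamma+1)}\Big(\frac{x_i-t}{h}\Big).$$

We use the following kernels, all in $C_c^\infty((-1,1))$.

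- $\phi$ is supported in $(-1/8,1/8)$, and $\phi(0)=1$.
- $V$ is even, equals one on $[-1/2,1/2]$, and is orthogonal to all polynomials of degree at most $S+2$. We set $V_1(x)=xV(x)$ and $V_2(x)=x^2V(x)$.
- Let $\mathcal W$ be the space of even kernels which vanish near zero and are orthogonal to all polynomials of degree at most $S$. Choose $W_1,W_2,\ldots\in\mathcal W$ with $|W_j|_{\gamma+2}\le2^{-j}$ whose span is $|\cdot|_1$-dense in $\mathcal W$.

The kernel $V$ exists because the moment functionals are linearly independent on $C_c^\infty((1/2,1))$. The $W_j$ exist by separability.

Put $h_\tau=n^{-1/(2\tau+1)}$. Four rates will occur:

$$r_s=h_s^{\,s-\gamma+1},\qquad e_S=h_S^{\,S-\gamma},\qquad \tilde r_{s,S}=h_S^{\,S-s+1},\qquad q_S=h_S^{\,(S-\gamma+2)/2}.$$

The exponents of $r_s$ and $\tilde r_{s,S}$ are $\frac12-\frac{2\gamma-1}{2(2s+1)}$ and $\frac12-\frac{2s-1}{2(2S+1)}$. Hence $r_s\le\tilde r_{s,S}$ exactly when $S\le S^*$, with equality at $S^*$. Note also that $S^*>s$ and

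$$e_S=\tilde r_{s,S}\,h_S^{\,s-\gamma-1},\qquad q_S^2=\tilde r_{s,S}\,h_S^{\,s-\gamma+1}\ge\tilde r_{s,S}\,r_s.\tag{2.2}$$

*First stage.* Let $\check\theta$ be the smallest maximiser of $|\hat T^\phi_{h_s}|$ on $\Theta$. Let $\hat\theta_s$ be the projection onto $\Theta$ of

$$\check\theta+h_s\,\hat T_{h_s}^{V_1}(\check\theta)\big/\hat T_{h_s}^{V}(\check\theta),$$

where the ratio is read as zero if its denominator vanishes. This is a moment ratio of Prony type; compare Eckhoff (1993). The corresponding estimate of the size is

$$\hat A=\hat T^V_{h_{S\wedge S^*}}(\hat\theta_s).$$

*Second stage.* Fix a baseline smoothness $s_0\in[\gamma+1,S]$. For $(t,A)\in\Theta\times\mathbb R$ put

$$Q(t,A)=\max\Big\{\frac{|t-\hat\theta_{s_0}|}{r_{s_0}},\ \frac{|\hat T^V_{h_S}(t)-A|}{e_S},\ \frac{|\hat T^{V_2}_{h_S}(t)|}{e_S},\ \sup_j\frac{|\hat T^{W_j}_{h_S}(t)|}{e_S}\Big\}.\tag{2.3}$$

Let $\tilde\theta$ be the smallest minimiser of the continuous function $t\mapsto Q(t,\hat T^V_{h_S}(t))$, and let $\tilde A=\hat T^V_{h_S}(\tilde\theta)$. Then $(\tilde\theta,\tilde A)$ minimises $Q$.

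The kernels $W_j$ do not respond to a kink at or very near $t$. They test whether the even part of $g_f$ about $t$ is smooth. The criterion does not involve $K,b_1,b_2$ or $k_0$.

### 2.3. Optimal rates of convergence

We write $\xi_n=O_{P,\mathcal G}(\rho_n)$ if

$$\lim_{C\to\infty}\limsup_n\sup_{f\in\mathcal G}P_f(|\xi_n|>C\rho_n)=0 .$$

We call $\rho_n$ the minimax rate for a parameter $\vartheta_f$ over $\mathcal G$ if some estimator has error $O_{P,\mathcal G}(\rho_n)$ and if, for Gaussian errors and some $c>0$,

$$\liminf_n\inf_{\hat\vartheta}\sup_{f\in\mathcal G}P_f(|\hat\vartheta-\vartheta_f|\ge c\rho_n)>0 .$$

**Theorem 2.3.** *Let $\gamma+1\le s\le S$ and impose Assumption 1. The minimax rates over $\mathcal F_{s,S}$ are $r_s$ for the location and $e_{S\wedge S^*}$ for the size. They are attained by $\hat\theta_s$ and $\hat A$. The lower bounds*

$$r_s\qquad\text{and}\qquad e_{S^*}=n^{-2(s^2-\gamma^2)/(4s^2-1)}$$

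*remain valid if it is known that $g_f^{\rm ev}\equiv0$.*

**Theorem 2.4.** *Let $\gamma+1\le s\le S$ and impose Assumptions 1 and 2. There is $c_0=c_0(\gamma,s,K)>0$ such that the following holds whenever $b_1<c_0L$.*

*(i) If $\widetilde{\mathcal F}_{s,S}$ is not degenerate, its minimax rates are $\min\{r_s,\tilde r_{s,S}\}$ for the location and $e_S$ for the size. They are attained by $(\tilde\theta,\tilde A)$ with $s_0=s$.*

*(ii) If $\widetilde{\mathcal F}_{s,S}$ is degenerate, its minimax rates are those of $\mathcal F_{s,S}$.*

*In particular, the two classes have the same rates whenever $S\le S^*$. If $S>S^*$ and the class is not degenerate, both rates over $\widetilde{\mathcal F}_{s,S}$ are polynomially faster.*

The upper bounds are proved in Section 5.3 and the lower bounds in Section 5.4.

*Remark* (Size of the gain). For $\gamma=2$ and $s=4$ we have $S^*=10$. At $S=16$, self-similarity improves the location rate from $n^{-1/3}$ to $n^{-13/33}$, and the size rate from $n^{-8/21}$ to $n^{-14/33}$. For any fixed $s>\gamma+1$, both self-similar exponents tend to $1/2$ as $S\to\infty$. Beyond the threshold, the location is easier to estimate for smaller $s$.

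*Remark* (The degenerate case). Here a multiple of $\operatorname{sign}(y)$ is an admissible odd part. Its derivative is a point mass, so a shift is confounded with a change in the size of the kink.

## 3. Honest confidence sets

A sequence of random sets $C_n$ is honest at level $1-\alpha$ for $\vartheta_f$ over $\mathcal G$ if $\liminf_n\inf_{f\in\mathcal G}P_f(\vartheta_f\in C_n)\ge1-\alpha$. Random sets are assumed jointly measurable, and $|C|$ denotes Lebesgue measure.

### 3.1. Construction

We invert the criterion (2.3), in the manner of Anderson and Rubin (1949). Let

$$\mathcal C_n(\lambda)=\{(t,A)\in\Theta\times\mathbb R:\ Q(t,A)\le\lambda\},$$

and let $C_n^{loc}$ and $C_n^{size}$ be its two projections.

**Theorem 3.1.** *Let $\gamma+1\le s_0\le S$ and impose Assumption 1. For each $\alpha\in(0,1)$ there is $\lambda$ such that $\mathcal C_n(\lambda)$ is honest at level $1-\alpha$ for $(\theta_f,A_f)$ over $\mathcal F_{s_0,S}$. This $\lambda$ depends only on $\alpha$, $\sigma$, the parameters of $\mathcal F_{s_0,S}$ and the kernels of Section 2.2. For every fixed $\lambda$ the following hold.*

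*(i) The diameter of $C_n^{loc}$ is at most $2\lambda r_{s_0}$. With probability tending to one uniformly over $\mathcal F_{s_0,S}$, this set is covered by two intervals of length at most $2\sqrt{\lambda/a}\,q_S$ each.*

*(ii) For every non-degenerate class $\mathcal G=\widetilde{\mathcal F}_{s,S}$ with $s_0\le s\le S$,*

$$\operatorname{diam}C_n^{loc}=O_{P,\mathcal G}\big(\min\{r_{s_0},\tilde r_{s,S},q_S\}\big),\qquad \operatorname{diam}C_n^{size}=O_{P,\mathcal G}(e_S).$$

The proof is given in Section 5.2.

### 3.2. Lower bounds and adaptation

All of these orders are optimal.

**Theorem 3.2.** *Let $\gamma+1\le s_0\le S$ and let the errors be Gaussian. Let $D_n^{loc}$ and $D_n^{size}$ be any honest sets at level $1-\alpha$ for $\theta_f$ and $A_f$ over $\mathcal F_{s_0,S}$. For each $\delta>0$ the following hold with some $c>0$.*

*(i) At the pure kink $f_0(x)=2a(x-\theta_0)_+^\gamma/\gamma!$, where $\theta_0$ is an interior point of $\Theta$,*

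$$\liminf_nP_{f_0}\big(|D_n^{loc}|\ge c\min\{r_{s_0},q_S\}\big)\ge1-\alpha-\delta .$$

*Moreover,*

$$\liminf_n\sup_{f\in\mathcal F_{s_0,S}}P_f\big(\operatorname{diam}D_n^{loc}\ge c\,r_{s_0}\big)\ge1-2\alpha-\delta .$$

*(ii) Let $s_0\le s\le S$ and $b_1<c_0L$. There is a fixed $f_0\in\widetilde{\mathcal F}_{s,S}$ under which each of the events*

$$|D_n^{loc}|\ge c\min\{r_{s_0},\tilde r_{s,S},q_S\},\qquad |D_n^{size}|\ge c\,e_S$$

*has probability at least $1-\alpha-\delta-o(1)$.*

The proof is given in Section 5.4.

**Corollary 3.3.** *Let $\gamma+1\le s_0<s\le S$ and $b_1<c_0L$, and let the errors be Gaussian. A confidence set for $\theta_f$ which is honest over $\mathcal F_{s_0,S}$, and whose diameter over $\widetilde{\mathcal F}_{s,S}$ is of the order of the minimax rate of that class, exists if and only if $S\ge S^*(s)$. The set $C_n^{loc}$ has this property for all such $s$ at once.*

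*Proof.* If $S\ge S^*(s)$, the minimax rate is $\tilde r_{s,S}$, and Theorem 3.1(ii) applies. Otherwise the minimax rate is $r_s$. It is then of smaller order than $r_{s_0}$ and $\tilde r_{s,S}$, and by (2.2) also of smaller order than $q_S$. Now apply Theorem 3.2(ii). ∎

*Remark* (Two intervals). Let $\alpha<1/2$. Over $\mathcal F_{s_0,S}$ the optimal diameter has order $r_{s_0}$, whereas the optimal measure has order $\min\{r_{s_0},q_S\}$. The two differ if $\gamma\ge3$, $s_0<2\gamma-3/2$ and $S$ is large. For $\gamma=3$, $s_0=4$ and $S>13$, an honest interval has worst-case length at least of order $n^{-2/9}$, while two intervals of length of order $n^{-(S-1)/(4S+2)}$ suffice. The reason is that $\hat T^{V_2}_{h_S}$ is nearly a parabola near the kink, and the data may not decide between its roots. A parametric analogue is the square-root rate with a sign ambiguity that arises under singular information (Rotnitzky et al., 2000).

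## 4. Discussion

For $S=s$ and small $b_1/L$, the polynomial rates in the confidence sets of Bengs and Holzmann cannot be improved over their self-similar classes, whatever the value of $s\geq\gamma+1$. This remains true for the location when the even part is smoother, up to the threshold (1.3). Beyond it, apart from the degenerate case, the condition that bounds the bias of the zero-crossing estimator from below also makes faster estimation possible.

Corollary 3.3 does not conflict with the results of Low (1997) and Cai and Low (2004) for linear functionals on convex classes. The reflection that defines $\mathcal F_{s,S}$ moves with the unknown parameter, and the class is not convex.

The gains rely on prior knowledge of $S$, and we do not treat adaptation to $S$. Our confidence sets may be conservative, and their constant $\lambda$ requires bounds on the class and the noise. We have not studied sharp constants or finite-sample behaviour.

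## 5. Proofs

Throughout, $\beta=s-\gamma-1$, the sample size is large, and we drop the index $f$ from $\theta_f,A_f,g_f$. Constants $c,C$ may depend on the fixed parameters and kernels, but not on $n$, $f$ or the small number $\eta$ of Section 5.4. Stochastic bounds are uniform over the class under consideration.

### 5.1. Properties of the probe functionals and the first stage

For $w\in C_c^\infty((-1,1))$ and $t\in[h,1-h]$ define $B_h^w$ and $Z_h^w$ by

$$\hat T_h^w(t)=A\,w\Big(\frac{\theta-t}{h}\Big)+B_h^w(t)+Z_h^w(t),\qquad B_h^w(t)=h\int g(t+hx)w(x)\,dx.\tag{5.1}$$

Differentiating any of these terms in $t$ replaces $w$ by $-w'/h$.

**Lemma 5.1.** *Let $f\in\mathcal F_{s,S}$ and $1/n\le h\le d/2$.*

*(i) We have $|B_h^w(t)|\le2L|w|_0h$. If $w$ is orthogonal to all polynomials of degree at most $S$, then $|B_h^w(t)|\le2L|w|_0h^{s-\gamma}$. If $w$ is also even, then $|B_h^w(\theta)|\le2L|w|_0h^{S-\gamma}$.*

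*(ii) For $t\in[h,1-h]$ and every interval $I\subset[h,1-h]$ with $|I|\ge h$,*

$$E\,Z_h^w(t)^2\le\frac{C|w|_{\gamma+2}^2}{nh^{2\gamma+1}},\qquad E\sup_I(Z_h^w)^2\le\frac{|I|}{h}\cdot\frac{C|w|_{\gamma+3}^2}{nh^{2\gamma+1}} .$$

*Proof.* (i) The first bound follows from $\|g\|_\infty\le L$. For the second, subtract the Taylor polynomial of $g$ at $t$; nothing need be subtracted if $\beta=0$. For the third, write $B_h^w(\theta)=h\int g^{\rm ev}(hx)w(x)\,dx$ and argue in the same way.

(ii) Subtract from $f$ the $(\gamma+1)$-fold primitive of $g$ that starts at zero. What remains is bounded by $M+L$. It is a polynomial of degree at most $\gamma$ on $[0,\theta]$ and on $[\theta,1]$, and both intervals have length at least $d$. Hence $\|f'\|_\infty\le C$.

By (1.2), the first two terms in (5.1) add up to

$$(-1)^{\gamma+1}h^{-\gamma-1}\int f(x)\,w^{(\gamma+1)}\Big(\frac{x-t}h\Big)dx .$$

The integrand has total variation at most $C|w|_{\gamma+2}$. The Riemann sum error therefore satisfies $|EZ_h^w(t)|\le C|w|_{\gamma+2}/(nh^{\gamma+1})$. At most $3nh$ observations enter the sum, so the variance is at most $C|w|_{\gamma+1}^2/(nh^{2\gamma+1})$. As $nh\ge1$, the first bound follows. The second follows from the first and

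$$\sup_IZ^2\le2h^{-1}\int_IZ^2+2h\int_I(Z')^2 .\qquad∎$$

At $h=h_\tau$ we have $(nh^{2\gamma+1})^{-1/2}=h^{\tau-\gamma}$. If $w$ is one of $V,V_2,W_j$, then part (i), applied to $w'$ and $w''$, gives

$$|(B_h^w)'|\le Ch^{\beta},\qquad |(B_h^w)''|\le Ch^{\beta-1}.\tag{5.2}$$

**Lemma 5.2.** *We have $\hat\theta_s-\theta=O_{P,\mathcal F_{s,S}}(r_s)$.*

*Proof.* Let $h=h_s$. By Lemma 5.1, $B_h^\phi=O(h)$ and $E\sup_\Theta(Z_h^\phi)^2\le Ch^{2(s-\gamma)-1}\to0$. With probability tending to one, $|\hat T_h^\phi|$ therefore exceeds $a/2$ at $\theta$ and is below $a/2$ at all $t\in\Theta$ with $|t-\theta|\ge h/8$. On this event $|\check\theta-\theta|<h/8$.

Lemma 5.1 with $I=[\theta-h,\theta+h]$ then yields

$$\hat T_h^V(\check\theta)=A+O_P(h^{s-\gamma}),\qquad \hat T_h^{V_1}(\check\theta)=A(\theta-\check\theta)/h+O_P(h^{s-\gamma}).$$

Since $|A|\ge a$, the claim follows. ∎

### 5.2. Confidence sets: Proof of Theorem 3.1

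Put $H=h_S$.

*Coverage.* The kernels $V,V_2,W_j$ are even, and their values at zero are $1,0,0$. Lemma 5.1 gives

$$E\Big[(\hat T_H^V(\theta)-A)^2+\hat T_H^{V_2}(\theta)^2+\sum_j\hat T_H^{W_j}(\theta)^2\Big]\le Ce_S^2\Big(1+\sum_j4^{-j}\Big).$$

Together with Lemma 5.2 this shows

$$Q(\theta,A)=O_{P,\mathcal F_{s_0,S}}(1),\tag{5.3}$$

which proves honesty for large $\lambda$.

*Localisation.* Let $I=[\theta-H^{3/2},\theta+H^{3/2}]$. Since $r_{s_0}\le H^2$, Lemma 5.2 shows that $C_n^{loc}\subset I$ with probability tending to one. For each fixed $w$ we have $\sup_I|Z_H^w|=O_P(e_S)$, by Lemma 5.1 on $[\theta-H,\theta+H]$. For $t\in I$, the values of $V,V_2,W_j$ at $(\theta-t)/H$ are $1$, $(t-\theta)^2/H^2$ and $0$. The last statement holds for large $n$, depending on $j$.

*Part (i).* The bound on the diameter is immediate from (2.3). Uniformly on $I$,

$$(\hat T_H^{V_2})''=H^{-2}\big(2A+B_H^{V_2''}+Z_H^{V_2''}\big)=H^{-2}(2A+o_P(1)).$$

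With probability tending to one, $\varphi=\operatorname{sign}(A)\hat T_H^{V_2}$ thus satisfies $\varphi''\ge aH^{-2}$ on $I$. Split $I$ at the minimiser of $\varphi$. On either piece,

$$|\varphi(t)-\varphi(t')|\ge aH^{-2}(t-t')^2/2 .$$

The points of one piece with $|\varphi|\le\lambda e_S$ therefore lie within $2H\sqrt{\lambda e_S/a}=2\sqrt{\lambda/a}\,q_S$ of each other.

*Part (ii).* Let $f\in\widetilde{\mathcal F}_{s,S}$. Lemma A.1 provides $J$ and $c>0$, independent of $f$ and $n$, such that for some $j\le J$

$$|(B_H^{W_j})'(\theta)|=\Big|\int g(\theta+Hx)W_j'(x)\,dx\Big|\ge cH^\beta .$$

Let $t\in C_n^{loc}\cap I$ and $u=t-\theta$. Taylor's formula and (5.2) give

$$|u|\,\big(cH^\beta-CH^{\beta+1/2}\big)\le|B_H^{W_j}(t)-B_H^{W_j}(\theta)|\le\lambda e_S+|Z_H^{W_j}(t)|+|B_H^{W_j}(\theta)| .$$

The right side is $O_P(e_S)$, uniformly in $t$ and $j\le J$. By (2.2), $u=O_P(\tilde r_{s,S})$ uniformly in $t$.

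The constraint on $\hat T_H^{V_2}$ gives in the same way

$$a u^2/H^2\le O_P(e_S)+C|u|H^\beta,$$

so $u=O_P(q_S+H^{\beta+2})$. If $H^{\beta+2}\le q_S$, this is $O_P(q_S)$. If not, (2.2) shows that $\tilde r_{s,S}<q_S$. Together with part (i), this proves the bound for the location.

Finally, if $(t,A')\in\mathcal C_n(\lambda)$ and $t\in I$, then

$$|A'-A|\le\lambda e_S+|B_H^V(\theta)|+C|u|H^\beta+|Z_H^V(t)|=O_P(e_S).\qquad∎$$

### 5.3. Upper bounds in Theorems 2.3 and 2.4

Lemma 5.2 covers the location in Theorem 2.3. For the size, let $\bar S=S\wedge S^*$ and $H=h_{\bar S}$. Then $\hat\theta_s-\theta=o_P(H)$, and (5.1), (5.2) and Lemma 5.1 give

$$\hat A-A=O_P\big(H^{S-\gamma}+r_sH^\beta+e_{\bar S}\big).$$

Since $r_s\le\tilde r_{s,\bar S}$, this is $O_P(e_{\bar S})$ by (2.2). These bounds also give the upper bounds in Theorem 2.4(ii).

For Theorem 2.4(i), take $s_0=s$. On the event $Q(\theta,A)\le\lambda$, both $(\theta,A)$ and $(\tilde\theta,\tilde A)$ belong to $\mathcal C_n(\lambda)$. The claim follows from (5.3) and Theorem 3.1(ii). ∎

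### 5.4. Lower bounds: Proofs of Theorems 2.3, 2.4 and 3.2

We construct the hypotheses through their $(\gamma+1)$-th derivatives. In this section a hat denotes the Fourier transform, $\hat v(\xi)=\int v(x)e^{-i\xi x}dx$. We shall use

$$\|v\|_{\tau,\mathbb R}\le C\int(1+|\xi|)^\tau|\hat v(\xi)|\,d\xi.\tag{5.4}$$

Fix an even $\chi\in C_c^\infty((-2,2))$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. Fix an interior point $\theta_0$ of $\Theta$, put $A=2a$, and let $\eta\in(0,1)$ be small.

**Lemma 5.3.** *Let $F_j=A_j\delta_{t_j}+G_j(\cdot-t_j)$ for $j=0,1$, where $t_j\in\Theta$, $|A_0|\le2a$ and the $G_j$ are real functions bounded by $L$. Suppose that the Fourier transform $D$ of $F_1-F_0$ is a function which vanishes on $[-1,1]$ and satisfies*

$$|D|\le C,\qquad \int|D(\xi)|^2|\xi|^{-2\gamma-2}d\xi\le C\eta^2/n.\tag{5.5}$$

*Then there are continuous $f_0,f_1:[0,1]\to[-M,M]$ with $f_j^{(\gamma+1)}=F_j$ on $(0,1)$, such that $f_0$ depends only on $F_0$ and*

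$$\mathrm{TV}(P_{f_0},P_{f_1})\le C\eta+Cn^{-1/2}.$$

*Proof.* Let $f_0$ be the $(\gamma+1)$-fold primitive of $F_0$ that starts at zero. Then $|f_0|\le2a+L$ on $[0,1]$. Let $f_1=f_0+v$, where $\hat v(\xi)=(i\xi)^{-\gamma-1}D(\xi)$. The function $v$ is real and $v^{(\gamma+1)}=F_1-F_0$.

By Plancherel's theorem, $\|v\|_{L^2}^2\le C\eta^2/n$, and $\|v'\|_{L^2}\le C$ because $\gamma\ge1$. Hence $\|v\|_\infty^2\le2\|v\|_{L^2}\|v'\|_{L^2}\to0$, so that $|f_1|\le M$. Moreover,

$$\sum_iv(x_i)^2\le2n\|v\|_{L^2}^2+2n^{-1}\|v'\|_{L^2}^2\le C\eta^2+C/n .$$

The Kullback–Leibler divergence is this sum divided by $2\sigma^2$, and Pinsker's inequality completes the proof. ∎

#### Perturbation of a fixed function

Let $G_*$ be the function of Lemma A.2, and put $c_0=1/\|G_*\|_{\beta,\mathbb R}$. In the degenerate case replace $c_0$ by its minimum with $2\kappa$, where $\kappa=|\int_0^1K'|$. If $b_1<c_0L$, fix $b\in(b_1,b_2)$ with $b<c_0L$.

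Let $s_0\le s\le S$. We consider two choices of an odd function $G$ and a rate $\rho$:

$$G=0,\quad \rho=\min\{r_{s_0},q_S\},\qquad\text{or}\qquad G=bG_*,\quad \rho=\min\{r_{s_0},\tilde r_{s,S},q_S\}.$$

Put $F_0=A\delta_{\theta_0}+G(\cdot-\theta_0)$. For the first choice, $f_0$ is the pure kink. For the second, Lemma A.2 shows that $f_0\in\widetilde{\mathcal F}_{s,S}$.

**Lemma 5.4.** *For small $\eta$, all $|r|\le\eta\rho$ and all $|\Delta|\le\eta e_S$, there is $f_1\in\mathcal F_{s_0,S}$ with location $\theta_0+r$ and size $A+\Delta$ such that $\mathrm{TV}(P_{f_0},P_{f_1})\le C\eta+Cn^{-1/2}$. If $G=bG_*$ and $s_0=s$, then $f_1\in\widetilde{\mathcal F}_{s,S}$.*

*Proof.* Write $h=h_{s_0}$, $H=h_S$ and $\theta_1=\theta_0+r$. Put

$$\nu(\xi)=\Delta+A(1-\cos r\xi)+(1-e^{ir\xi})\hat G(\xi).$$

Define real functions $R_1$ and $R_2$ by

$$\hat R_1(\xi)=iA\sin(r\xi)\chi(h\xi),\qquad \hat R_2(\xi)=-\nu(\xi)\chi(H\xi),$$

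and let

$$F_1=(A+\Delta)\delta_{\theta_1}+(G+R_1+R_2)(\cdot-\theta_1).$$

Note that $R_1$ is odd. By Lemma A.2,

$$|\nu(\xi)|\le|\Delta|+A\min\{r^2\xi^2,2\}+C|r|(1+|\xi|)^{-\beta}.$$

If $G=0$, the last term is absent, as are the terms arising from it below.

From (5.4) we obtain

$$\|R_1\|_{s_0-\gamma-1,\mathbb R}\le C|r|/r_{s_0}\le C\eta,$$

$$\|R_2\|_{S-\gamma-1,\mathbb R}\le C\Big(\frac{|\Delta|}{e_S}+\frac{r^2}{q_S^2}+\frac{|r|}{\tilde r_{s,S}}\Big)\le C\eta .$$

The even part of $G+R_1+R_2$ is that of $R_2$, and $\|G\|_{\beta,\mathbb R}<L$. Both norm bounds of $\mathcal F_{s_0,S}$ therefore hold for small $\eta$.

Suppose that $G=bG_*$ and $s_0=s$. By Taylor's formula and Assumption 2, adding $R_1+R_2$ changes $|\psi_{2^{-k},f}(\theta_f)|/2^{-k(s-\gamma)}$ from $b$ by at most $C\eta$, uniformly in $k\geq k_0$. Thus (2.1) holds for small $\eta$.

It remains to check (5.5). Direct computation gives

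$$e^{i\theta_1\xi}D(\xi)=-iA\sin(r\xi)\{1-\chi(h\xi)\}+\nu(\xi)\{1-\chi(H\xi)\}.$$

This function is bounded and vanishes on $[-1,1]$. The integral in (5.5) is at most

$$C\big(r^2h^{2\gamma-1}+\Delta^2H^{2\gamma+1}+r^2H^{2s-1}+\Gamma\big),\qquad \Gamma=\int_{1/H}^\infty\min\{r^4\xi^4,4\}\,\xi^{-2\gamma-2}d\xi .$$

The first three terms in the bracket are at most $\eta^2/n$, because

$$r_{s_0}^2h^{2\gamma-1}=e_S^2H^{2\gamma+1}=\tilde r_{s,S}^2H^{2s-1}=1/n .$$

If $\gamma\ge2$, then $\Gamma\le Cr^4H^{2\gamma-3}\le C\eta^4/n$, since $q_S^4H^{2\gamma-3}=1/n$. If $\gamma=1$, then $\Gamma\le C|r|^3\le C\eta^3n^{-6/5}$, since $r_{s_0}\le n^{-2/5}$. Now apply Lemma 5.3. ∎

#### A pair with vanishing even parts

The second construction yields the saturation at $S^*$. Its two hypotheses have different centres, and each has an exactly odd smooth part about its own centre.

**Lemma 5.5.** *For small $\eta$ there are $f_+$ and $f_-$ with $g_{f_\pm}^{\rm ev}\equiv0$, belonging to $\mathcal F_{s,S}$ for every $S\geq s$, such that*

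$$\theta_{f_+}-\theta_{f_-}=2\eta r_s,\qquad A_{f_+}-A_{f_-}\ge c\eta^2e_{S^*},\qquad \mathrm{TV}(P_{f_+},P_{f_-})\le C\eta+Cn^{-1/2}.$$

*If $\widetilde{\mathcal F}_{s,S}$ is degenerate and $b_1<c_0L$, they can be chosen in $\widetilde{\mathcal F}_{s,S}$.*

*Proof.* Put $h=h_s$, $H=h_{S^*}$, $r=\eta r_s$ and $\Delta=\eta rH^\beta$. Since $r_s=\tilde r_{s,S^*}$, (2.2) gives $\Delta=\eta^2e_{S^*}$. Also $r/H\le r/h\to0$. Define $R$, $\Phi_n$ and $G$ by

$$\hat R(\xi)=iA\tan(r\xi)\chi(h\xi),\qquad \hat\Phi_n(z)=\frac{rz}H\cot\Big(\frac{rz}H\Big)\chi(z),\qquad G(y)=\frac\Delta r\int_0^{y/H}\Phi_n(x)\,dx .$$

The functions $R$ and $G$ are real and odd. By (5.4), $\|R\|_{\beta,\mathbb R}\le C\eta$.

Let $\hat\Phi=\chi$. Then $\Phi_n\to\Phi$ in the Schwartz space. The primitive of $\Phi_n$ and each of its derivatives are therefore bounded uniformly in $n$, and

$$\|G\|_{\beta,\mathbb R}\le C(\Delta/r)H^{-\beta}=C\eta .$$

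With $\theta_\pm=\theta_0\pm r$, put

$$F_\pm=(A\pm\Delta)\delta_{\theta_\pm}+(G\pm R)(\cdot-\theta_\pm).$$

For small $\eta$ these satisfy the norm bounds of $\mathcal F_{s,S}$, and their even parts vanish.

We have $G(\cdot-r)-G(\cdot+r)=-1_{[-r,r]}*G'$ and $\widehat{G'}(\xi)=\Delta\,\xi\cot(r\xi)\chi(H\xi)$. The Fourier transform $D$ of $F_+-F_-$ therefore satisfies

$$\begin{aligned}e^{i\theta_0\xi}D(\xi)&=-2iA\sin(r\xi)+2\cos(r\xi)\{\Delta+\hat R(\xi)\}-2\xi^{-1}\sin(r\xi)\,\widehat{G'}(\xi)\\&=-2iA\sin(r\xi)\{1-\chi(h\xi)\}+2\Delta\cos(r\xi)\{1-\chi(H\xi)\}.\end{aligned}\tag{5.6}$$

The integral in (5.5) is at most $C(r^2h^{2\gamma-1}+\Delta^2H^{2\gamma+1})\le C\eta^2/n$. Lemma 5.3 with $F_0=F_-$ proves the first assertion.

In the degenerate case $\beta=0$, so that $e_{S^*}=r_s$. Take instead $\Delta=br/\kappa$ and

$$G(y)=\frac{\Delta}{r}\Big\{\frac12\operatorname{sign}(y)+\int_0^{y/H}(\Phi_n-\Phi)(x)\,dx\Big\}.$$

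Then $G\pm R$ is uniformly within $C\eta+o(1)$ of $\frac b{2\kappa}\operatorname{sign}$. Since $b<2\kappa L$ and $|\int\frac b{2\kappa}\operatorname{sign}(x)K'(x)\,dx|=b$, the norm bound and (2.1) hold for small $\eta$.

The transform $\widehat{G'}$ now has the additional term $(\Delta/r)\{1-\chi(H\xi)\}$. This adds to (5.6) a function which is bounded by $2\Delta$ and vanishes for $|\xi|\le1/H$. As $\Delta\le C\eta e_{S^*}$, condition (5.5) still holds. ∎

#### Conclusion of the proofs

Suppose that two hypotheses have parameter values $2\epsilon$ apart. Under one of them, any estimator has error at least $\epsilon$ with probability at least $(1-\mathrm{TV})/2$; see Tsybakov (2009, Chapter 2). Choose $\eta$ so small that the total variation distances above are eventually below $1/2$.

*Theorem 2.3.* Lemma 5.5 gives the lower bounds $r_s$ and $e_{S^*}$. Lemma 5.4 with $G=0$, $s_0=s$ and $r=0$ gives $e_S$. Finally, $\max\{e_S,e_{S^*}\}=e_{S\wedge S^*}$.

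*Theorem 2.4.* Apply Lemma 5.4 with $G=bG_*$ and $s_0=s$. By (2.2), $\rho=\min\{r_s,\tilde r_{s,S}\}$. This gives the lower bounds $\min\{r_s,\tilde r_{s,S}\}$ and $e_S$, and proves (i). In the degenerate case Lemma 5.5 adds $r_s$ and $e_{S^*}$, which proves (ii).

*Theorem 3.2.* We integrate false coverage probabilities, following Pratt (1961). Choose $\eta$ so that the total variation distances are eventually at most $\delta/2$. By honesty and Lemma 5.4 with $\Delta=0$,

$$P_{f_0}(\theta_0+r\in D_n^{loc})\ge1-\alpha-\delta/2-o(1)$$

uniformly in $|r|\le\eta\rho$. Let $\Xi\in[0,1]$ be the proportion of $[\theta_0-\eta\rho,\theta_0+\eta\rho]$ that is covered by $D_n^{loc}$. Fubini's theorem gives

$$P_{f_0}(\Xi\ge\delta/2)\ge E_{f_0}\Xi-\delta/2\ge1-\alpha-\delta-o(1).$$

The two choices of $G$ yield the bounds on $|D_n^{loc}|$ in (i) and (ii). Taking $r=0$ and varying $\Delta$ yields the bound on $|D_n^{size}|$.

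For the diameter, apply Lemma 5.5 with $s=s_0$. Under $f_+$, the set $D_n^{loc}$ contains both $\theta_+$ and $\theta_-$ with probability at least $1-2\alpha-\delta/2-o(1)$. ∎

## Appendix A: Two lemmas on self-similar functions

Condition (2.1) refers to a kernel which responds to the kink and whose order is unrelated to $S$. The first lemma transfers the condition to the kernels $W_j$.

**Lemma A.1.** *If $\widetilde{\mathcal F}_{s,S}$ is not degenerate, there are $J\in\mathbb N$ and $c>0$ such that, for all $f\in\widetilde{\mathcal F}_{s,S}$ and $0<H\le2^{-k_0}$,*

$$\max_{j\le J}\Big|\int g_f(\theta_f+Hx)W_j'(x)\,dx\Big|\ge cH^\beta .$$

*Proof.* Let $\mathcal V$ be the set of odd functions $v$ on $[-1,1]$ with the following two properties.

1. If $\beta=0$, then $\|v\|_\infty\le L$. If $\beta>0$, then $v^{(j)}(0)=0$ for $j\le\lfloor\beta\rfloor$, and $v^{(\lfloor\beta\rfloor)}$ is Hölder continuous with exponent $\beta-\lfloor\beta\rfloor$ and constant $L$.
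2. For some $\mu\in[1/2,1]$ and all integers $m\ge0$,

$$\Big|\int v(\mu2^{-m}x)K'(x)\,dx\Big|\ge b_1(\mu2^{-m})^\beta.\tag{A.1}$$

The functions with property 1 form a weak\* compact subset of $L^\infty[-1,1]$. This follows from the Banach–Alaoglu theorem if $\beta=0$ and from the Arzelà–Ascoli theorem if $\beta>0$. On this set each integral in (A.1) is jointly continuous in $(v,\mu)$, because dilation is continuous in $L^1$. Hence $\mathcal V$ is weak\* compact.

Given $f$ and $H$, put $v(x)=H^{-\beta}(g_f^{\rm od}-p)(Hx)$. Here $p$ is the Taylor polynomial of $g_f^{\rm od}$ of degree $\lfloor\beta\rfloor$ at zero, and $p=0$ if $\beta=0$. The kernels $K'$ and $W_j'$ are odd and orthogonal to $p(H\cdot)$ and its dilates. Choosing $\mu$ so that $\mu H$ is a power of two, we see from (2.1) that $v\in\mathcal V$. Also,

$$\int vW_j'=H^{-\beta}\int g_f(\theta_f+Hx)W_j'(x)\,dx .$$

By compactness, it suffices to show that no $v\in\mathcal V$ is orthogonal to all the $W_j'$. Indeed, finitely many of the open sets $\{v:\int vW_j'\ne0\}$ then cover $\mathcal V$, and the corresponding maximum has a positive minimum on $\mathcal V$.

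Suppose that some $v\in\mathcal V$ is orthogonal to all the $W_j'$. By density, $\int vW'=0$ for every $W\in\mathcal W$. Any $w\in C_c^\infty((0,1))$ which is orthogonal to $x^i$ for all even $i\le S$ extends to an even element of $\mathcal W$. Thus $\int_0^1vw'=0$ for all such $w$. It follows that the distribution $v'$ on $(0,1)$ is a linear combination of these even powers. As $v$ is odd,

$$v=c_1\operatorname{sign}+p_1$$

with a constant $c_1$ and a polynomial $p_1$.

If $\beta>0$, then $c_1=0$ by continuity. If $\beta=0$, then $\int\operatorname{sign}(x)K'(x)\,dx=0$, since the class is not degenerate. In both cases only $p_1$ contributes to (A.1). By Assumption 2, a monomial can contribute only if its degree is at least $\lfloor s\rfloor-\gamma+1\ge\beta+1$. The left side of (A.1) is therefore $O(2^{-m(\beta+1)})$, which is a contradiction for large $m$. ∎

The second lemma provides a self-similar function for every $s$ and every kernel. A single power of $|y|$ does not always suffice, since the corresponding moment of $K'$ may vanish.

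**Lemma A.2.** *Let $\beta\ge0$ and let $K'$ satisfy Assumption 2. There is a real, odd, compactly supported function $G_*$ such that $\|G_*\|_{\beta,\mathbb R}<\infty$,*

$$|\hat G_*(\xi)|\le C(1+|\xi|)^{-1-\beta},\qquad\text{and}\qquad\Big|\int G_*(2^{-k}x)K'(x)\,dx\Big|=2^{-k\beta}\quad\text{for all }k\ge0 .$$

*Proof.* The function

$$\mathcal M(z)=2\int_0^1x^zK'(x)\,dx$$

is holomorphic for $\operatorname{Re}z>-1$. By the Weierstrass approximation theorem it is not identically zero. Hence $\omega\mapsto\mathcal M(\beta+i\omega)$ has finitely many zeros in $[0,2\pi/\log2]$.

For $m\in\{1,2,4,\dots\}$ consider the frequencies

$$\omega_j=\frac{\pi(2j+1)}{m\log2},\qquad j=0,\dots,m-1 .$$

The sets of frequencies for different $m$ are disjoint. We can therefore choose $m$ so that $\mathcal M(\beta+i\omega_j)\ne0$ for every $j$.

Let $\varsigma_k=1$ for $0\le k<m$, and extend this sequence by $\varsigma_{k+m}=-\varsigma_k$. The $m$ sequences $k\mapsto2^{-ik\omega_j}$ form a basis of the solutions of this recursion. Thus $\varsigma_k=\sum_j\zeta_j2^{-ik\omega_j}$ for some complex $\zeta_j$. Put

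$$G_*(y)=\chi(y)\operatorname{sign}(y)\operatorname{Re}\sum_j\frac{\zeta_j\,|y|^{\beta+i\omega_j}}{\mathcal M(\beta+i\omega_j)} .$$

Then $\int G_*(2^{-k}x)K'(x)\,dx=\varsigma_k2^{-k\beta}$ for all $k\ge0$.

For $y\ne0$ and every $l\geq0$ we have $|G_*^{(l)}(y)|\le C_l|y|^{\beta-l}$. In particular $G_*$ is bounded. If $\beta>0$, its derivatives up to order $\lfloor\beta\rfloor$ extend continuously to zero. Integrating the bound for $l=\lfloor\beta\rfloor+1$ then gives $\|G_*\|_{\beta,\mathbb R}<\infty$.

Finally, for $|\xi|\ge1$ split $G_*(y)$ into $G_*(y)\chi(\xi y)$ and $G_*(y)\{1-\chi(\xi y)\}$. The first part has $L^1$ norm at most $C|\xi|^{-1-\beta}$. In the Fourier integral of the second part, integrate by parts $l>\beta+1$ times. This bounds it by

$$C|\xi|^{-l}\int_{|y|\ge1/|\xi|}|y|^{\beta-l}dy\le C|\xi|^{-1-\beta}.$$

For $|\xi|\le1$, the transform is bounded by the $L^1$ norm of $G_*$. ∎
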